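# A convolution theorem for resampling in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an arbitrary real symmetric statistic of $m$ i.i.d. observations that has a limit law. The sample space, the distribution and the statistic may all change with $m$. Suppose that the delete-$d$ jackknife histogram has an asymptotically non-random shape at one fixed deletion fraction above $1/2$. We prove that it then has such a shape at every fixed fraction, and that along subsequences the statistic is the sum of a jointly normal part and a noise sensitive part. The converse holds, and the constant $1/2$ is sharp. The same condition is necessary for any method to estimate, from a fixed fraction of a finite population, the shape of the sampling law in that population, when the population size is a fixed multiple of $m$ exceeding $2m$. Under this condition, and for a continuous limit law, one resampling scheme estimates the sampling law up to location from $(1+\epsilon)m$ observations, for any fixed $\epsilon>0$. The limit need not be normal.

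*Key words and phrases:* Bootstrap, jackknife histogram, dimension asymptotics, convolution theorem, noise sensitivity.

## 1. Introduction

Consider a real statistic

$$T=T_m(Z_1,\dots,Z_m),\tag{1.1}$$

where $Z_1,Z_2,\dots$ are i.i.d. with law $P_m$ on a standard Borel space, and $T_m$ is measurable and symmetric. Everything may change with $m$. A contrast of a regression estimator with $p$ parameters is of this form, however fast $p$ grows. We ask when the sampling distribution of $T$ can be learnt from little more than $m$ observations.

For least squares with increasing dimension, the bootstrap was studied by Bickel and Freedman (1983) and Mammen (1993). Chatterjee and Bose (2002) obtained their best rates for $p$ from random weights of small variance. They suggested that keeping the resample close to the sample might also serve for infinite dimensional problems. We follow this suggestion, with weights that delete a small fraction of the data.

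The usual norming of such weights is derived from a linear approximation to the statistic. When $p$ is proportional to the sample size, the standard bootstrap and jackknife give wrong variances (El Karoui and Purdom (2018), Clarté et al. (2024)). Remedies use a model for the design, or an estimate of its law (Liang and Ma (2026)). Small subsamples (Politis and Romano (1994)) change the ratio of dimension to sample size. Moreover, high dimensional limit laws need not be normal. Both Tracy–Widom and normal terms occur, for instance, in Xie (2026).

We therefore assume nothing about the form of the statistic. We suppose only that its jackknife histogram *settles*, meaning that its shape is asymptotically non-random, whether or not that shape is correct. Our main result is that this property is rigid. Suppose it holds when a fixed fraction $\rho<1/2$ of the data is retained. Then it holds for every $\rho\in(0,1)$ and, along subsequences, the limiting shape and the true limit law are respectively

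$$\nu*\mathcal N\Big(0,\sum_{k\ge1}v_k(1-\rho^k)\Big)\qquad\text{and}\qquad \nu*\mathcal N\Big(0,\sum_{k\ge1}v_k\Big),\tag{1.2}$$

for a law $\nu$ and constants $v_k\ge0$. For each $\rho\ge1/2$ there is a counterexample.

Thus the histogram already contains the whole non-normal part of the limit, at its correct scale. Only an independent normal summand is missing, and its variance can be found from small deletions. For continuous limit laws, this gives a scheme that is consistent whenever any method is consistent in the finite population sense of Theorem 3.1(a).

The closest earlier results concern special cases of (1.2). Wu (1990) studied the jackknife histogram of asymptotically linear statistics, where only $v_1$ is present. Giné and Zinn (1989) and Mammen (1992) showed that bootstrap consistency for linear statistics requires asymptotic normality. Beran (1997) tied bootstrap consistency in locally asymptotically normal models to the convolution theorem of Hájek (1970). Our theorem needs neither linearity nor a model, and its normal factor contains interactions of all orders.

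Several tools are borrowed. Overlapping subsamples are used for variance estimation by Efron and Stein (1981), Wang and Lindsay (2014) and Xu et al. (2022). Extrapolation of resampling output appears in Bickel and Yahav (1988). Noise sensitivity is due to Benjamini et al. (1999), and Tsirelson (2004) discusses the separation of stable and sensitive parts. Our use of zero-free entire functions follows Cramér (1936). Lemma 4.9 uses the idea behind second order Poincaré inequalities (Chatterjee (2009), Last et al. (2016)).

We estimate the law of $T$ up to location, so bias is not estimated. The statistic is computed from $m$ observations, slightly fewer than are available. We give no rates of convergence.

## 2. The resampling technique

For a set $S$ of $m$ indices, let $T(S)$ be the statistic computed from $(Z_i)_{i\in S}$. Write $[N]=\{1,\dots,N\}$ and

$$H_N=\binom Nm^{-1}\sum_{S\subset[N],\,|S|=m}\delta_{T(S)},\qquad N\ge m.\tag{2.1}$$

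Let $H_\infty$ be the law of $T$.

Suppose that $Z_1,\dots,Z_n$ are observed, with $n>m$. Then $H_n$ is the delete-$(n-m)$ jackknife histogram, before centring and norming. It corresponds to the exchangeable weights $w_i=(n/m)1\{i\in S\}$, which have mean one and variance $\sigma^2=(n-m)/m$. For $N>n$, the unobserved $H_N$ is the sampling law of $T$ under simple random sampling from the population $Z_1,\dots,Z_N$.

For a law $F$ on $\mathbb R$, let $\chi_F$ be its characteristic function and let $\operatorname{loc}(F)=2\int_{1/4}^{3/4}F^{-1}(s)\,ds$. The *shape* $F^\circ$ is the translate of $F$ with location zero. Both $\operatorname{loc}(F)$ and $F^\circ$ are continuous under weak convergence. We write $d_L$ for the Lévy distance and $d_\infty$ for the sup-norm distance between distribution functions.

The following scheme estimates $H_N^\circ$ for $n\le N\le\infty$. The case of main interest is $N=\infty$, where $m/N$ is read as zero. All draws are uniform and independent.

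1. Draw $B$ subsets of $[n]$ of size $m$, and let $H^*$ be the empirical law of $T$ on them. Let $\hat t$ be the smallest $t>0$ with $|\chi_{H^*}(t)|=1/2$.

2. For $b=1,\dots,B$, draw $N_b$ from $\{m+1,\dots,n\}$, then a subset of $[n]$ of size $N_b$, and then two subsets $S_b',S_b''$ of it of size $m$. Put $\rho_b=m/N_b$ and $\Delta_b=T(S_b')-T(S_b'')$.

3. Let $\hat c$ minimise $\sum_b\{\cos(\hat t\Delta_b)-c(\rho_b)\}^2$ over polynomials $c$ of degree at most $m$ whose coefficients are non-negative and sum to at most one.

4. Put
$$Q_N^*=\big(H^**\mathcal N(0,\hat\tau^2)\big)^\circ,\qquad \hat\tau^2=\hat t^{-2}\log^+\frac1{4\hat c(m/N)}.\tag{2.2}$$

If $\hat t$ does not exist or $\hat c(m/N)=0$, take $\hat\tau=0$. The output is unchanged by a shift of $T$ and is equivariant under changes of scale. Hence neither the centring of $T$ nor its rate of convergence has to be known.

## 3. Main results

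Our standing assumption is that, after centring and scaling by constants,

$$T\Rightarrow Q\quad\text{as }m\to\infty\tag{3.1}$$

for some law $Q$. Unless stated otherwise, $N$ denotes a sequence with $m/N\to\rho\in(0,1)$. Further, $S_1,S_2,\dots$ denote independent uniform subsets of $[N]$ of size $m$, independent of the data.

We say that *the histogram settles at $\rho$* if $d_L(H_N^\circ,F_m)\to0$ in probability for some non-random laws $F_m$. We shall see that this does not depend on the choice of $N$.

**THEOREM 3.1.** *Under (3.1), the following are equivalent.*

*(a) For some $\rho<1/2$ and some $n$ with $\limsup n/N<1$, there is an estimator $F^*$, based on $Z_1,\dots,Z_n$, such that $d_L(F^*,H_N^\circ)\to0$ in probability. The estimator may depend on $P_m$.*

*(b) The histogram settles at some $\rho<1/2$.*

*(c) The histogram settles at every point of a set that has a limit point in $(0,1)$.*

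*(d) The histogram settles at every $\rho\in(0,1)$.*

*(e) Every subsequence has a further subsequence along which the following holds. There are a law $\nu$ and a function $v(\rho)=\sum_{k\ge1}v_k\rho^k$, with $v_k\ge0$ and $v(1)<\infty$, such that $Q=\nu*\mathcal N(0,v(1))$ and, for every $\rho\in(0,1)$,*

$$H_N\Rightarrow\nu*\mathcal N\big(\xi_\rho,\ v(1)-v(\rho)\big),\qquad \xi_\rho\sim\mathcal N(0,v(\rho)),\tag{3.2}$$

*in distribution as random probability measures.*

*(f) Every subsequence has a further subsequence along which $T=G+W$, for symmetric statistics $G$ and $W$, possibly depending on $P_m$, with these properties:*

- *For every $\rho$ and $k$, the vector $(G(S_1),\dots,G(S_k))$ has a centred normal limit with variances $v(1)$ and covariances $v(\rho)$, where $v(\rho)\to v(1)$ as $\rho\uparrow1$.*
- *For some law $\nu$ and every $\rho$, $(W(S_1),W(S_2))\Rightarrow\nu\otimes\nu$.*

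The last property is what we mean by noise sensitivity of $W$.

**THEOREM 3.2.** *Assume (3.1) with $Q$ continuous, and any one of (a)–(f). Let $m/n\to\rho_0\in(0,1)$ and $B\to\infty$. Then, for every sequence $N$ with $n\le N\le\infty$,*

$$d_\infty(Q_N^*,H_N^\circ)\to0\quad\text{in probability}.\tag{3.3}$$

In particular, $T$ and the quantiles of $Q_\infty^*$ give asymptotically exact confidence limits for $\operatorname{loc}(H_\infty)$.

Let $T'$ denote $T$ with $Z_m$ replaced by $Z_{m+1}$.

**THEOREM 3.3.** *(i) For each $\rho_1\in[1/2,1)$ there is a statistic satisfying (3.1) whose histogram settles at $\rho_1$ and at no other point.*

*(ii) Assume (3.1) and*

$$m\Pr(|T-T'|>\delta)\to0\quad\text{for every }\delta>0.\tag{3.4}$$

*If the histogram settles at any one $\rho\in(0,1)$, then (a)–(f) hold.*

*Remark 1.* Some requirement beyond consistency at $P_m$ is needed in a necessity theorem, since the constant $Q^\circ$ is always consistent for $H_\infty^\circ$. A population of size $N\asymp m$ is a random perturbation of $P_m$ of order $m^{-1/2}$, so (a) plays the part of regularity under local alternatives. It is stronger than pointwise consistency. For example, small subsamples can handle the sample maximum at a fixed distribution, although by Remark 4 a maximum with an extreme value limit does not satisfy (a).

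*Remark 2.* The usual norming multiplies the centred histogram by $(1-\rho)^{-1/2}$. By (3.2), this turns the variance of the normal factor into $\sum_kv_k(1+\rho+\dots+\rho^{k-1})$, which is too large unless $v_k=0$ for all $k\ge2$. It also inflates $\nu$, which needed no correction. This is why (2.2) uses a convolution in place of a norming constant.

*Remark 3.* Every pair $(\nu,v)$ in (e) occurs. Let $Z_i$ consist of a uniform variable $\upsilon_i$ on $(0,1)$ and standard normal variables $g_{ikl}$, all independent. With $\mathrm{He}_k$ the Hermite polynomials, take

$$W=\nu^{-1}\Big(\sum_i\upsilon_i\bmod1\Big),\qquad G=\sum_{k,l\le m}\Big(\frac{v_k}{k!\,m}\Big)^{1/2}\mathrm{He}_k\Big(m^{-1/2}\sum_ig_{ikl}\Big).$$

The values of $W$ on two distinct sets are independent. The central limit theorem, applied to the sum over $l$, gives the required property of $G$.

*Remark 4.* Suppose that $mE\min(1,|T-T'|^2)$ is bounded. In the notation of (4.1) below, $\sum_kka_k(t)=(m/2)E|e^{itT}-e^{itT'}|^2$ is then bounded. Letting $\rho\uparrow1$ in (4.1) and (3.2) gives $|\chi_\nu|\equiv1$. For such statistics, (a) forces $Q$ to be normal, possibly degenerate.

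*Remark 5.* A non-normal $\nu$ arises in least squares at the largest possible dimension, $p=m$. Let $y_i=x_i^T\beta+e_i$, with $(x_i,e_i)$ standard normal in $\mathbb R^{m+1}$, and let $T=\hat\beta_1-\beta_1$. Then $-T$ is the ratio of the first and last coordinates of a vector orthogonal to the $m$ rows $(x_i,e_i)$.

Given $S_1,S_2$ and their common rows, the two such directions are independent and uniform in the orthogonal complement of those rows. The projection onto this complement, restricted to the two coordinates, tends to $(1-\rho)I_2$ in probability. So (f) holds with $G=0$ and $\nu$ the Cauchy law, and Theorem 3.2 applies.

*Remark 6.* The weight variance $\sigma^2$ in Theorem 3.2 can be any positive constant. By a diagonal argument it may tend to zero, at a rate depending on the statistic.

No single rate serves for all statistics in this scheme. Given $\sigma^2\to0$, choose $k\to\infty$ with $k\sigma^2\to0$. Define $W$ as in Remark 3, with $\nu$ continuous, but sum only over the $k$ observations that are smallest in an extra uniform coordinate. This statistic satisfies (f), while $H^*$ puts mass $1-o_P(1)$ on one point and $Q_\infty^*$ degenerates.

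## 4. Proofs

We first state three lemmas and deduce the theorems from them. For complex variables, $\operatorname{Var}X=E|X-EX|^2$. The letter $C$ denotes constants that do not depend on $m$.

Since $EH_N=H_\infty$, the random measures $H_N$ are tight, and so are their locations and shapes. By uniqueness in de Finetti's theorem, $H_N$ converges in distribution exactly when all the vectors $(T(S_1),\dots,T(S_k))$ do, and the limits determine each other.

Put $U_N(t)=\chi_{H_N}(t)$, the $U$-statistic with kernel $e^{itT}$. Define $U_N^G$ and $U_N^W$ in the same way from $G$ and $W$. Let $a_k(t)$ be the squared norm of the part of order $k$ in the Hoeffding (1948) decomposition of $e^{itT}$, so that $\sum_{k\ge0}a_k(t)=1$. With $r_k=\binom mk/\binom Nk$ for $k\le m$,

$$E|U_N(t)|^2=\sum_ka_k(t)r_k,\qquad E\big|E(U_N(t)\mid Z_1,\dots,Z_m)\big|^2=\sum_ka_k(t)r_k^2.\tag{4.1}$$

Since $r_k\le(m/N)^k$, we have $r_k-\rho^k\to0$ uniformly in $k$. As $U_N(t)$ is a reverse martingale in $N$, it follows that

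$$E|U_N(t)-U_{N'}(t)|^2\to0\quad\text{if }m/N\to\rho\text{ and }m/N'\to\rho.\tag{4.2}$$

**LEMMA 4.1.** *The histogram settles at $\rho$ if and only if $\operatorname{Var}\prod_{j=1}^kU_N(t_j)\to0$ whenever $t_1+\dots+t_k=0$.*

**LEMMA 4.2.** *Each of (b), (c) and the hypothesis of Theorem 3.3(ii) implies (d).*

**LEMMA 4.3.** *Assume (d), and let $\chi_Q(t)\chi_Q(2t)\ne0$. Suppose that $a_k(s)$ converges for every $k$ and for $s=t,2t$, and put $c_s(\rho)=\sum_k\rho^k\lim a_k(s)$. Then*

$$\frac{c_{2t}(\rho)}{c_{2t}(0)}=\Big(\frac{c_t(\rho)}{c_t(0)}\Big)^4,\qquad 0\le\rho<1.$$

**PROOF OF THEOREM 3.1.** By Lemma 4.2, (b), (c) and (d) are equivalent. Also (b) implies (a), with $F^*=F_m$.

*(a) implies (b).* Let $\Pi$ be a product as in Lemma 4.1. It is a bounded continuous function of $H_N^\circ$. By (a) and tightness, it is within $o(1)$ in $L^2$ of the same function of $F^*$. Hence $E\operatorname{Var}(\Pi\mid Z_1,\dots,Z_n)\to0$. Since $\Pi$ is symmetric in $Z_1,\dots,Z_N$, its Hoeffding decomposition shows that this expectation is at least $(1-n/N)\operatorname{Var}\Pi$. Lemma 4.1 gives (b).

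*(d) implies (e).* Pass to a subsequence along which $a_k(t)$ converges for all $k$ and all rational $t$. Fix $\rho$. Take any further subsequence along which $H_N^\circ$ tends to a non-random $F$ and $\operatorname{loc}(H_N)$ converges in law to some $\xi$, with characteristic function $\gamma$. Then $\chi_Q=\chi_F\gamma$. For rational $t$ we also have $c_t(\rho)=|\chi_F(t)|^2$ and $c_t(0)=|\chi_Q(t)|^2$. So, for small rational $t$,

$$|\gamma(t)|^2=c_t(0)/c_t(\rho).\tag{4.3}$$

Lemma 4.3 and continuity give $|\gamma(2t)|=|\gamma(t)|^4$ near zero, which is the equation of Pólya (1923). It implies

$$4^j\big(1-|\gamma(2^{-j}t)|^2\big)\to-\log|\gamma(t)|^2\quad\text{as }j\to\infty.$$

By Fatou's lemma $\xi$ has a finite variance, say $v(\rho)$, and the limit then equals $t^2v(\rho)$. Thus $|\gamma|^2$ agrees near zero with a normal characteristic function. It agrees everywhere, because normal laws are determined by their moments. By Cramér's theorem, $\xi$ is normal.

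By (4.3), for small rational $t$,

$$c_t(\rho)=c_t(0)e^{t^2v(\rho)}.\tag{4.4}$$

Hence $v(\rho)$ does not depend on the further subsequence, and $v$ is bounded on $(0,1)$, since $c_t\le1$. As $t\to0$, the functions $t^{-2}\{c_t(\rho)/c_t(0)-1\}$ are uniformly bounded and tend to $v(\rho)$. They are power series with non-negative coefficients and no constant term. So $v$ has the form stated in (e).

A translate of $F$ has characteristic function $\chi_Q(t)e^{t^2v(\rho)/2}$. Letting $\rho\uparrow1$, Lévy's continuity theorem shows that $\chi_Q(t)e^{t^2v(1)/2}$ is the characteristic function of a law $\nu$. Every subsequential limit of $H_N$ is now identified as the one in (3.2), with $\xi_\rho=\xi-E\xi$.

*(e) implies (f).* Now $E|U_N(t)|^2$ tends, for every real $t$, to

$$c_t(\rho)=|\chi_\nu(t)|^2e^{-t^2(v(1)-v(\rho))}.\tag{4.5}$$

By (4.1), $E\operatorname{Var}(U_N(t)\mid Z_1,\dots,Z_m)\to c_t(\rho)-c_t(\rho^2)$, which vanishes as $\rho\uparrow1$. A diagonal argument gives $N'$ with $m/N'\to1$ such that $H_{N'}^\circ\to\nu^\circ$ in probability and $E\operatorname{Var}(U_{N'}(t)\mid Z_1,\dots,Z_m)\to0$ for rational $t$. With $g=\operatorname{loc}(H_{N'})-\operatorname{loc}(\nu)$, we have

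$$U_{N'}(t)=\chi_\nu(t)e^{itg}+o_P(1).\tag{4.6}$$

Let $g'$ be a conditionally independent copy of $g$ given $Z_1,\dots,Z_m$. Then $Ee^{it(g-g')}\to1$ for small rational $t$, so by tightness $g-g'=o_P(1)$. Let $G$ be the lower conditional median of $g$ given $Z_1,\dots,Z_m$. It is symmetric, and $g-G=o_P(1)$. Put $W=T-G$.

A uniform $m$-subset of $[N]$ can be drawn by first drawing a subset of size $N'$. Averaging over the latter, (4.6) gives

$$U_N^W(t)=\chi_\nu(t)+o_P(1),\qquad U_N(t)=\chi_\nu(t)U_N^G(t)+o_P(1).\tag{4.7}$$

The first relation is the required property of $W$. By the second and (3.2), any limit of the histogram of $G$ has the characteristic function of $\mathcal N(\xi_\rho,v(1)-v(\rho))$ near zero, and so equals that law. This is the required property of $G$.

*(f) implies (d).* By Lemma 4.1 it suffices to work along the subsequences in (f). There $U_N^W(t)\to\chi_\nu(t)$ in $L^2$, and the histogram of $G$ converges in distribution to $\mathcal N(\xi_\rho,v(1)-v(\rho))$, for every $\rho$.

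Let $m/N'\to\rho'\in(\rho,1)$. In the average defining $U_{N'}(t)$, replace $G(S_1)+W(S_1)$ by $G(S_2)+W(S_1)$. This gives

$$\limsup E\big|U_{N'}(t)-\chi_\nu(t)U_{N'}^G(t)\big|\le|t|\{2v(1)-2v(\rho')\}^{1/2}.$$

Averaging over subsets of $[N]$ of size $N'$ gives the same bound with $N$ on the left. Letting $\rho'\uparrow1$ yields the second relation in (4.7). So the products in Lemma 4.1 converge to constants. □

**PROOF OF THEOREM 3.2.** We may work along a subsequence on which (e) holds and $m/N\to\rho\in[0,\rho_0]$. Put $F_s=\nu*\mathcal N(0,v(1)-v(s))$ for $0\le s<1$. Then $H_N^\circ\to F_\rho^\circ$ in probability. For $\rho=0$ this follows from $\operatorname{Var}U_N(t)\le m/N$. Each $F_s$ is continuous, because it has a non-degenerate normal factor if $v(1)>0$ and equals $Q$ otherwise.

Since $B\to\infty$, we have $d_\infty(H^*,H_n)\to0$ in probability. Hence the shape of $H^*$ tends to $F_{\rho_0}^\circ$, and $|\chi_{H^*}(t)|^2\to c_t(\rho_0)$ locally uniformly, in probability, with $c_t$ as in (4.5). As $F_{\rho_0}$ has no atoms, Wiener's theorem gives $\inf_tc_t(\rho_0)=0$. So $\hat t$ lies in a compact set $K\subset(0,\infty)$ with probability tending to one, and

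$$c_{\hat t}(\rho_0)=1/4+o_P(1).\tag{4.8}$$

Let $\mathcal C$ be the set of power series whose coefficients are non-negative and sum to at most one. It is compact under locally uniform convergence on $[0,1)$, and it contains every $c_t$. Let $\pi$ be the law of $1/s$, with $s$ uniform on $[1,1/\rho_0]$.

Given the data and $N_b$, the mean of $\cos(t\Delta_b)$ is an average of copies of $|U_{N_b}(t)|^2$. By (3.2) and bounded convergence, this mean differs from $c_t(\rho_b)$ by $o(1)$ in $L^1$. Thus, for fixed $t$ and $c\in\mathcal C$,

$$\frac1B\sum_b\{c(\rho_b)^2-2c(\rho_b)\cos(t\Delta_b)\}\to\int(c^2-2cc_t)\,d\pi\tag{4.9}$$

in probability. When $(t,c)$ is replaced by $(t',c')$, the left side changes by at most

$$4\sup_{[0,1-\delta]}|c-c'|+\frac4B\#\{b:\rho_b>1-\delta\}+\frac2B\sum_b\min(2,|t-t'||\Delta_b|).$$

The $\Delta_b$ are tight and $\pi$ has no atom at one. Hence (4.9) is uniform on $K\times\mathcal C$.

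Comparing $\hat c$ with the truncation of $c_{\hat t}$ at degree $m$ gives $\int(\hat c-c_{\hat t})^2d\pi=o_P(1)$. Two members of $\mathcal C$ that agree $\pi$-almost everywhere are identical. By compactness, $\hat c-c_{\hat t}\to0$ locally uniformly on $[0,1)$, in probability.

Now (4.5) and (4.8) give $\hat\tau^2\to v(\rho_0)-v(\rho)$. So $Q_N^*\to F_\rho^\circ$ in probability, and (3.3) follows because the limit is continuous. □

**PROOF OF THEOREM 3.3.** Part (ii) follows from Lemma 4.2 and Theorem 3.1.

For (i), let $\Lambda$ be the law with density $e^{-|x|}/2$, and let $\Lambda'$ be its translate by $\log2$. Since $\Lambda'\le2\Lambda$ and $|1-1/\rho_1|\le1$,

$$\Lambda_k=\Lambda+(1-1/\rho_1)^k(\Lambda'-\Lambda)$$

is a probability law for each $k\ge0$. Let $Z_i=(\upsilon_i,\omega_i)$, where $\upsilon_i$ is uniform on $(0,1)$ and $\omega_i$ is an independent Bernoulli$(1/m)$ variable. Put

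$$T=\Lambda_K^{-1}\Big(\sum_{i\le m}\upsilon_i\bmod1\Big),\qquad K=\sum_{i\le m}\omega_i.$$

Then (3.1) holds. Given the $\omega_i$, the values $T(S)$ are pairwise independent. The count $J=\sum_{i\le N}\omega_i$ is asymptotically Poisson$(1/\rho)$, and given the $\omega_i$, $K(S_1)$ is asymptotically binomial$(J,\rho)$. So $H_N$ converges in distribution to

$$\Lambda+\alpha(\Lambda'-\Lambda),\qquad \alpha=(1-\rho/\rho_1)^J,\quad J\sim\text{Poisson}(1/\rho).$$

If $\rho=\rho_1$, then $\alpha\in\{0,1\}$ and the shape is always $\Lambda$. Otherwise the variance $2+\alpha(1-\alpha)(\log2)^2$ differs between $J=0$ and $J=1$, so the shape is random. □

**PROOF OF LEMMA 4.1.** When $\sum t_j=0$, the product $\prod_j\chi_F(t_j)$ is a bounded continuous function of $F^\circ$. With tightness, this proves necessity.

These products, for rational $t_j$, determine the law of $(X_j-X_1)_{j\ge2}$, where the $X_j$ are i.i.d. from $F$. By the law of large numbers they determine $F^\circ$. So if the variances vanish, every subsequential limit of $H_N^\circ$ is non-random, and we may take $F_m=EH_N^\circ$. □

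To prove Lemmas 4.2 and 4.3 we embed the sample in a Poisson process, so that deletions become independent. We then need six further lemmas.

**The embedding.** For $0<\rho\le1$, let $\eta_\rho$ be a Poisson process with intensity $\mu_\rho=(m/\rho)P_m\otimes\mathrm{Leb}_{[0,2]}$. Call the second coordinate of a point its mark. A function $\varphi$ of finite configurations is considered *at level $\rho$* when it is evaluated at $\eta_\rho$.

Let $\eta^\theta$ be obtained by retaining each point of $\eta$ independently with probability $\theta$. For fixed $\eta$ put $A_\theta\varphi(\eta)=E\varphi(\eta^\theta)$. If $\varphi$ is considered at level $\rho$, then $A_\theta\varphi$ is considered at level $\theta\rho$.

Let $f_t(\eta)$ be $e^{itT}$ computed from the $m$ points with the smallest marks, and put $f_t=1$ when these are not well defined. Set

$$u_{t,\rho}=A_\rho f_t,\quad\text{considered at level }\rho.$$

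Then $A_\theta u_{t,\rho}=u_{t,\theta\rho}$ and $u_{-t,\rho}=\bar u_{t,\rho}$.

Take $Z_1,Z_2,\dots$ to be the first coordinates of the points of $\eta_\rho$ in the order of their marks, continued by independent observations. Thin this sequence, and let $L+1$ be the index of the $(m+1)$-th retained point. Given $L$, the first $m$ retained indices form a uniform subset of $[L]$. Also $m/L\to\rho$ in probability, and $\Pr(L>|\eta_\rho|)\to0$. By (4.2),

$$u_{t,\rho}(\eta_\rho)-U_N(t)\to0\quad\text{in }L^2.\tag{4.10}$$

So Lemma 4.1 holds with $u_{t,\rho}$ in place of $U_N(t)$.

**Difference operators.** Define

$$\nabla_z\varphi(\eta)=\varphi(\eta\cup z)-\varphi(\eta),\qquad D_x\varphi(\eta)=\varphi(\eta)-\varphi(\eta\setminus x).$$

Put $D_I=\prod_{x\in I}D_x$ and $|D^j\varphi|^2=\sum_{I\subset\eta,\,|I|=j}|D_I\varphi|^2$.

We use two standard identities (Last and Penrose (2017), Chapters 4 and 18). The first is the Mecke formula, $E\sum_{x\in\eta_\rho}h(x,\eta_\rho\setminus x)=\int Eh(z,\eta_\rho)\,\mu_\rho(dz)$. The second is the Fock space isometry,

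$$E|\varphi|^2=\sum_{k\ge0}e_k(\varphi),\qquad e_k(\varphi)=\frac1{k!}\int|E\nabla_{z_1}\cdots\nabla_{z_k}\varphi|^2\,d\mu_\rho^k.$$

Together with $\nabla_zA_\theta=\theta A_\theta\nabla_z$, they give

$$E|D^j\varphi|^2=\frac1{j!}\int E|\nabla^j\varphi|^2\,d\mu_\rho^j=\sum_k\binom kje_k(\varphi),\qquad e_k(A_\theta\varphi)=\theta^ke_k(\varphi).\tag{4.11}$$

For fixed $\eta$, expand $\varphi(\eta^\theta)$ in products of the standardised retention indicators. The coefficient indexed by $I$ is $(1/\theta-1)^{|I|/2}D_IA_\theta\varphi$. Parseval's identity gives the pointwise formula

$$A_\theta|\varphi|^2=\sum_{j\ge0}(1/\theta-1)^j|D^jA_\theta\varphi|^2.\tag{4.12}$$

We shall also use the product rule

$$D_K(\varphi\psi)=\sum_{I\cup J=K}(-1)^{|I\cap J|}D_I\varphi\,D_J\psi.\tag{4.13}$$

Call a sequence $\varphi=\varphi_m$ *smooth* if, for each $j\ge0$, $|D^j\varphi|$ is bounded uniformly in $\eta$ and $m$. By (4.12),

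$$|D^ju_{t,\rho}|^2\le q^j,\qquad q=\rho/(1-\rho),\tag{4.14}$$

so $u_{t,\rho}$ is smooth. By (4.13), products of smooth sequences are smooth.

**LEMMA 4.4.** *For smooth $\varphi$ and $\theta\in(0,1)$, the following are equivalent: $\operatorname{Var}\varphi\to0$; $E|D\varphi|^2\to0$; $E|D^j\varphi|^2\to0$ for all $j\ge1$; $\operatorname{Var}A_\theta\varphi\to0$.*

**PROOF.** By (4.11), $\sum_kk^je_k(\varphi)$ is bounded for every $j$. Each statement is therefore equivalent to $e_k(\varphi)\to0$ for all $k\ge1$. □

**LEMMA 4.5.** *If $\operatorname{Var}|u_{t,\rho}|^2\to0$ for all $\rho$ in a set with a limit point in $(0,1)$, then this holds for all $\rho\in(0,1)$.*

**PROOF.** Take any $\rho$ below the limit point and put

$$Y(z)=\sum_{j\ge0}(z/\rho-1)^j\big(|D^ju_{t,\rho}|^2-E|D^ju_{t,\rho}|^2\big).$$

By (4.12) applied to $f_t$, the function $E[Y(z)^2]$ is analytic and bounded by 4 on $|z-\rho|<1-\rho$. For real $z\in(\rho,1)$, (4.12) applied to $u_{t,z}$ shows that it equals $\operatorname{Var}(A_{\rho/z}|u_{t,z}|^2)$. It therefore tends to zero on a set with a limit point in the disc. By Vitali's theorem it tends to zero throughout the disc. Apply Lemma 4.4, and let $\rho\downarrow0$. □

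For a random field $V=V_z(\eta)$ at level $\rho$, put $\|V\|^2=E\int|V_z|^2d\mu_\rho$. Call a sequence of fields *diffuse* if

$$E\int(|V_z|-\delta)_+^2\,d\mu_\rho\to0\quad\text{for every }\delta>0.$$

Diffuse sequences form a linear space, which is closed in the seminorm $\limsup_m\|\cdot\|$. We say that $\varphi$ has *small influences* if $\nabla\varphi$ is diffuse.

**LEMMA 4.6.** *Let $\varphi$ be smooth, considered at level $\rho$, and let $\theta\in(0,1)$.*

*(i) $\varphi$ has small influences if and only if $A_\theta\varphi$ has.*

*(ii) If $\varphi$ has small influences, then*

$$\iota(\varphi):=\max_{x\in\eta_\rho}\Big(|D_x\varphi|^2+\sum_{y\ne x}|D_xD_y\varphi|^2\Big)\to0\quad\text{in probability}.$$

*(iii) The variables $\int|\nabla_z\varphi|^2d\mu_\rho$ are uniformly integrable.*

**PROOF.** Let $R_\theta\psi(\eta)=E\psi(\eta^\theta\cup\eta')$, where $\eta'$ is an independent Poisson process of intensity $(1-\theta)\mu_\rho$. This is Mehler's operator. It preserves expectations at level $\rho$ and satisfies $\nabla_zR_\theta=\theta R_\theta\nabla_z$, so it multiplies $E\nabla^k\psi$ by $\theta^k$. Hence

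$$\|(1-R_\theta)^j\nabla\varphi\|^2=\sum_{k\ge1}k(1-\theta^{k-1})^{2j}e_k(\varphi).\tag{4.15}$$

By smoothness, this tends to zero as $j\to\infty$, uniformly in $m$. In the same way, with $C$ not depending on $\theta$,

$$\|(1-R_\theta)\nabla\varphi\|^2+E\int|D(1-R_\theta)\nabla_z\varphi|^2d\mu_\rho\le C(1-\theta)^2.\tag{4.16}$$

(i) By Jensen's inequality, $A_\theta$ and $R_\theta$ preserve diffuseness. This proves one direction.

For the other, note that $R_\theta\psi(\eta)=E(A_\theta\psi)(\eta\cup\eta'')$, where $\eta''$ is Poisson with intensity $\mu_{\theta\rho}-\mu_\rho$. If $A_\theta\nabla\varphi$ is diffuse, Jensen's inequality shows that $R_\theta\nabla\varphi$ is diffuse. So is $\{1-(1-R_\theta)^j\}\nabla\varphi$ for every $j$, and by (4.15) so is $\nabla\varphi$.

(ii) The first term of $\iota(\varphi)$ is handled by the Mecke formula. For the second, fix $b>0$ and put $\delta=b(1-\theta)^{1/2}$. Write $\nabla\varphi=V'+V''$, with $|V'|\le\delta$ and $\|V''\|\to0$. Then

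$$\nabla\varphi=R_\theta V'+R_\theta V''+(1-R_\theta)\nabla\varphi.$$

Since $R_\theta V_z'$ is $A_\theta$ applied to a function bounded by $\delta$, (4.12) gives $|DR_\theta V_z'|\le b$. By (4.11),

$$E\int|DR_\theta V_z''|^2d\mu_\rho\le\max_k(k\theta^{2k})\,\|V''\|^2\to0.$$

With (4.16), we get $\limsup E\int(|D\nabla_z\varphi|-b)_+^2d\mu_\rho\le C(1-\theta)^2$. This holds for every $\theta$, so the limit is zero. The Mecke formula completes the proof of (ii).

(iii) The Fock space isometry for $\eta'$ gives the pointwise bound $\int|R_\theta\nabla_z\varphi|^2d\mu_\rho\le\sup|\varphi|^2/(1-\theta)$. Combine this with (4.16), and let $\theta\uparrow1$. □

The next lemma is the only place where $\rho<1/2$ is used.

**LEMMA 4.7.** *If $\rho<1/2$ and $|u_{t,\rho}|^2\to c$ in $L^2$ for a constant $c>0$, then $u_{t,\rho}$ has small influences.*

**PROOF.** Write $u=u_{t,\rho}$ and fix $\delta>0$. Let $\lambda(\eta)$ be the $\mu_\rho$-measure of $\{z:|\nabla_zu(\eta)|>\delta\}$. Since $|\nabla u|\le2$, it suffices to prove $E\lambda\to0$. Suppose this fails. By Lemma 4.6(iii), there is $\kappa>0$ such that $\Pr(\lambda\ge\kappa)\ge\kappa$ along a subsequence.

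On this event, draw $y_1,\dots,y_\ell$ independently from the normalised restriction of $\mu_\rho$ to the above set. Any $j$ of them have density at most $\kappa^{-j}$ with respect to $\mu_\rho^j$. By Lemma 4.4 and (4.11), every iterated difference of $|u|^2$ at distinct points among these tends to zero in probability. We can therefore choose non-random $\eta,y_1,\dots,y_\ell$, depending on $m$, such that

$$|u(\eta\cup y_I)|^2\to c\quad(I\subset[\ell]),\qquad |u(\eta\cup y_i)-u(\eta)|>\delta\quad(i\le\ell),$$

where $y_I=\{y_i:i\in I\}$. With $g(J)=Ef_t(\eta^\rho\cup y_J)$, we have $|g|\le1$ and

$$u(\eta\cup y_I)=\sum_{J\subset I}\rho^{|J|}(1-\rho)^{|I|-|J|}g(J).\tag{4.17}$$

Let $m\to\infty$ and then $\ell\to\infty$, along subsequences. We obtain a function $g$ on the finite subsets of $\mathbb N$, with $|g|\le1$, for which the right side of (4.17) has modulus $\sqrt c$ for every $I$. It also changes by at least $\delta$ between the empty set and any singleton.

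Partition the unit disc into finitely many cells of diameter at most $1/\ell$. By Ramsey's theorem, there is an infinite subset of $\mathbb N$ on which, for $|J|\le\ell$, the cell containing $g(J)$ depends only on $|J|$. Letting $\ell\to\infty$ along a subsequence, we obtain numbers $g_k$ with $|g_k|\le1$ such that

$$s_j=\sum_k\binom jk\rho^k(1-\rho)^{j-k}g_k\quad\text{satisfies}\quad |s_j|^2=c\ \ (j\ge0),\qquad |s_1-s_0|\ge\delta.$$

As $\rho<1/2$, we have $q=\rho/(1-\rho)<1$. Fix $q'\in(q,1)$ and define

$$\Phi(z)=\frac1{2\pi i}\oint_{|w|=q'}\{(1-\rho)(1+w)\}^z\sum_{k\ge0}g_kq^kw^{-k-1}\,dw.$$

This is an entire function of exponential type with $\Phi(j)=s_j$. It satisfies $|\Phi(iy)|\le Ce^{|y|\arcsin q'}$ for real $y$, and $\arcsin q'<\pi/2$.

Carlson's theorem (Boas (1954), Chapter 9) states that an entire function of exponential type vanishes identically if it vanishes at $0,1,2,\dots$ and is $O(e^{\tau|y|})$ on the imaginary axis for some $\tau<\pi$. It gives $\Phi(z)\overline{\Phi(\bar z)}\equiv c$. So $\Phi$ has no zeros, and Hadamard's factorisation theorem gives $\Phi(z)=s_0e^{az}$.

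Consequently $|s_{j+1}-s_j|=|s_1-s_0|\ge\delta$ for every $j$. This is impossible, because the total variation distance between the binomial$(j,\rho)$ and binomial$(j+1,\rho)$ laws tends to zero. □

Call $u_{t,\rho}$ *flat* if it has small influences and $|u_{t,\rho}|^2$ converges in $L^2$ to a positive constant.

**LEMMA 4.8.** *Let $u=u_{t,\rho}$ be flat, and let $M$ be the matrix with entries*

$$M_{xy}=1\{x\ne y\}\,u\,D_xD_yu-D_xu\,D_yu,\qquad x,y\in\eta_\rho.$$

*Then $\|M\|_{\rm op}\to0$ in probability.*

**PROOF.** Suppose not. By Lemmas 4.4 and 4.6(ii), there are non-random configurations, along a subsequence, for which

$$|u|^2\to c>0,\qquad \big|D^j|u|^2\big|\to0\ \ (j\ge1),\qquad \iota=\iota(u)\to0,$$

while $\|M\|_{\rm op}$ stays away from zero. The real and imaginary parts of $M$ are symmetric, so $|h^TMh|$ stays away from zero for some real unit vectors $h$.

Each row of $M$ has norm at most $C\iota^{1/2}$. The coordinates of $h$ with $|h_x|>\iota^{1/4}$ have absolute sum at most $\iota^{-1/4}$. Replacing them by zero changes $h^TMh$ by $O(\iota^{1/4})$. We may thus assume that $\sum h_x^2\le1$ and $\max|h_x|\to0$.

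Put $h^I=\prod_{x\in I}h_x$ and

$$\Phi_m(z)=\sum_{I\subset\eta}z^{|I|}h^ID_Iu.$$

By (4.14) and the Cauchy–Schwarz inequality, the coefficient of $z^k$ has modulus at most $(q^k/k!)^{1/2}$. So a subsequence converges locally uniformly to an entire function $\Phi$ with $|\Phi(z)|\le\sqrt2e^{q|z|^2}$.

We claim that $\Phi(z)\overline{\Phi(\bar z)}\equiv c$. For $k\ge1$, compare the two sums

$$\sum_{|I|+|J|=k}h^Ih^JD_Iu\,\overline{D_Ju},\qquad \sum_{|I\cup J|=k}(-1)^{|I\cap J|}h^{I\cup J}D_Iu\,\overline{D_Ju}.$$

The first is the coefficient of $z^k$ in $\Phi_m(z)\overline{\Phi_m(\bar z)}$. By (4.13), the second equals $\sum_{|K|=k}h^KD_K|u|^2$, which tends to zero. The terms with $I\cap J=\emptyset$ are the same in both. Grouping the other terms by $K=I\cap J$, we bound their contribution to either sum by

$$\max_x|h_x|\sum_{K\ne\emptyset}\Big(\sum_{I\supset K,\,|I|\le k}|h^{I\setminus K}D_Iu|\Big)^2\le e\,2^k\max_x|h_x|\sum_{j\le k}|D^ju|^2\to0.$$

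Here we used $\sum_I(h^I)^2=\prod_x(1+h_x^2)\le e$. This proves the claim. Hadamard's theorem now gives $\Phi(z)=\Phi(0)e^{iaz+ibz^2}$, with $a$ and $b$ real.

For fixed real $z$ and large $m$, $\Phi_m(z)$ is the mean of $f_t$ when each $x\in\eta$ is retained with probability $p_x=\rho(1+zh_x)$. Indeed, this mean is multilinear in the $p_x$, and $\Phi_m$ is its Taylor expansion. Its derivative is the mean of $f_t$ times the score, so

$$|\Phi_m'(z)|^2\le\sum_x\frac{\rho^2h_x^2}{p_x(1-p_x)}\le q+o(1).$$

Thus $\Phi'$ is bounded on the real line, which forces $b=0$. Hence

$$h^TMh=\Phi_m(0)\Phi_m''(0)-\Phi_m'(0)^2\to0,$$

a contradiction. □

**LEMMA 4.9.** *Let $u_{t_1,\rho},\dots,u_{t_k,\rho}$ be flat and let $\theta\in(0,1)$. Then $\operatorname{Var}\prod_ju_{t_j,\rho}\to0$ if and only if $\operatorname{Var}\prod_ju_{t_j,\theta\rho}\to0$.*

**PROOF.** Put $\zeta=\eta_{\theta\rho}$ and $\eta=\zeta^\theta$, so that $\eta$ has the law of $\eta_\rho$. Extend vectors indexed by $\eta$ by zero to $\zeta$. Then

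$$DA_\theta\varphi(\zeta)=E(D\varphi(\eta)\mid\zeta).\tag{4.18}$$

For vectors, $\approx$ will mean that the Euclidean norm of the difference tends to zero in probability. All vectors so compared have uniformly bounded norms, so the convergence also holds in $L^2$.

First consider one flat $u$, with $|u|^2\to c$, and put $X=c^{-1}\bar u\,Du$. We show that, for every uniformly bounded $\varphi$,

$$E(\varphi X\mid\zeta)\approx A_\theta\varphi\cdot E(X\mid\zeta).\tag{4.19}$$

Given $\zeta$, fix a complex unit vector $h$ and let $Y=\sum_xh_xX_x$. For $y\in\eta$ we have $D_yY=\sum_{x\in\eta}\Gamma_{yx}h_x$, where $\Gamma_{yy}=X_y$ and, for $x\ne y$,

$$c\,\Gamma_{yx}=\bar u\,D_xD_yu+D_y\bar u\,D_xu-D_y\bar u\,D_xD_yu.$$

The diagonal of $\Gamma$, and the matrix formed by the last term, have operator norm at most $C\iota(u)^{1/2}$. The first two terms, multiplied by $u$, equal

$$\bar uM_{xy}+\big(D_y|u|^2+|D_yu|^2\big)D_xu.$$

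The diagonal entries of this expression are $O(\iota(u)^{1/2})$. Lemmas 4.4, 4.6(ii) and 4.8 therefore show that $\|\Gamma\|_{\rm op}\to0$ in probability. This norm is bounded, by smoothness.

The Efron–Stein inequality for the retention indicators gives

$$\operatorname{Var}(Y\mid\zeta)\le(1-\theta)E(|DY|^2\mid\zeta)\le E(\|\Gamma\|_{\rm op}^2\mid\zeta).$$

The bound does not depend on $h$. Applying the Cauchy–Schwarz inequality and taking the supremum over $h$ proves (4.19).

Now let $u_j=u_{t_j,\rho}$, with corresponding vectors $X_j$, so that $Du_j\approx u_jX_j$. Put

$$\Pi=\prod_ju_j,\qquad \tilde\Pi=\prod_jA_\theta u_j,\qquad X=\sum_jX_j,\qquad \tilde X=E(X\mid\zeta).$$

By (4.18) and (4.19), $DA_\theta u_j\approx A_\theta u_j\,E(X_j\mid\zeta)$. By Lemma 4.6, terms in the product rule that contain two or more first differences are negligible, at both levels. Hence

$$D\Pi\approx\Pi X,\qquad D\tilde\Pi\approx\tilde\Pi\tilde X,\qquad DA_\theta\Pi\approx(A_\theta\Pi)\tilde X,\tag{4.20}$$

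where the third relation follows from the first by (4.18) and (4.19).

Suppose $\operatorname{Var}\Pi\to0$. Then $D\Pi\approx0$ by Lemma 4.4. As $|\Pi|$ tends to a positive constant, $X\approx0$. So $\tilde X\approx0$ and $D\tilde\Pi\approx0$, and therefore $\operatorname{Var}\tilde\Pi\to0$.

Applied to the pair $(t_j,-t_j)$, this shows that $\operatorname{Var}|A_\theta u_j|^2\to0$. The mean $\sum_l\theta^le_l(u_j)$ stays away from zero, because $\sum_le_l(u_j)$ does and $\sum_lle_l(u_j)$ is bounded. So $|\tilde\Pi|$ is bounded away from zero with probability tending to one.

Finally suppose $\operatorname{Var}\tilde\Pi\to0$. Then (4.20) gives $\tilde X\approx0$, and hence $DA_\theta\Pi\approx0$. By (4.11), $\operatorname{Var}A_\theta\Pi\to0$. By Lemma 4.4, $\operatorname{Var}\Pi\to0$. □

**PROOF OF LEMMA 4.2.** Fix $t_1,\dots,t_k$ with sum zero. By Lemma 4.1 and (4.10), we must show that $\operatorname{Var}\prod_ju_{t_j,\rho}\to0$ for every $\rho$. We may pass to a subsequence along which $e_l(f_{t_j})$, computed at level one, converges for all $l$ and $j$. Then

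$$E|u_{t_j,\rho}|^2\to\sum_l\rho^l\lim e_l(f_{t_j}).$$

This limit is either zero for all $\rho\in(0,1)$ or positive for all of them. If it is zero for some $j$, the product tends to zero at every level. Assume therefore that it is positive for every $j$. Note that $\operatorname{Var}|u_{t_j,\rho}|^2\to0$ wherever the histogram settles. We show that each $u_{t_j,\rho}$ is flat at every level.

Under (c), Lemma 4.5 gives $\operatorname{Var}|u_{t_j,\rho}|^2\to0$ for all $\rho$. Lemma 4.7 gives small influences for $\rho<1/2$, and Lemma 4.6(i) extends this to every level.

In the other two cases, let the histogram settle at $\rho_1$. Under (b) we take $\rho_1<1/2$, and $u_{t_j,\rho_1}$ has small influences by Lemma 4.7. Under (3.4), adding a point to a configuration with at least $m$ points replaces at most one argument of $T$. So, for $t\ne0$,

$$\int\Pr(|\nabla_zf_t|>\delta)\,d\mu_1\le2m\Pr(|T-T'|>\delta/|t|)+2m\Pr(|\eta_1|<m)\to0.$$

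Thus $\nabla f_t$ is diffuse, and Jensen's inequality again gives small influences for $u_{t_j,\rho_1}$.

In both cases $u_{t_j,\rho_1}$ is flat. Lemma 4.9, applied to $(t_j,-t_j)$, gives $\operatorname{Var}|u_{t_j,\rho}|^2\to0$ for all $\rho<\rho_1$. Lemmas 4.5 and 4.6(i) then give flatness at every level.

The variance of $\prod_ju_{t_j,\rho}$ tends to zero at one level by hypothesis. Lemma 4.9 carries this to every lower level and every higher level. □

**PROOF OF LEMMA 4.3.** Fix $\rho\in(0,1)$ and write $u_s=u_{s,\rho}$ and $c_s=c_s(\rho)$. By (4.1) and (4.10), the bounded power series $E|u_s|^2=\sum_k\rho^ke_k(f_s)$ converge to $c_s$ on $(0,1)$. Their derivatives converge too, so (4.11) gives

$$E|Du_s|^2\to\rho\,c_s',\qquad s=t,2t.$$

By (d), $|u_s|^2\to c_s\ge|\chi_Q(s)|^2>0$ in $L^2$ at every level. Lemmas 4.7 and 4.6(i) show that $u_t$ has small influences.

By Lemma 4.1, $\operatorname{Var}(u_{2t}\bar u_t^2)\to0$. Along a subsequence, therefore, $u_{2t}-\kappa u_t^2\to0$ in $L^2$, for a constant $\kappa$ with $|\kappa|^2=c_{2t}/c_t^2$. This difference is smooth. Lemma 4.4, the product rule and Lemma 4.6(ii) give

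$$E|Du_{2t}-2\kappa u_tDu_t|^2\to0.$$

Comparing the squared norms of the two terms yields $c_{2t}'/c_{2t}=4c_t'/c_t$. This holds for every $\rho\in(0,1)$, and integrating from zero completes the proof. □
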